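# Classification of functional fragments when the observation domain depends on the curve

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study discrimination between two Gaussian populations of curves from partially observed training data. Kraus and Stefanucci proved that a conjugate gradient classifier attains the optimal, possibly zero, misclassification probability when the observation domains are independent of the curves. We obtain the same limit, almost surely, when the curves are only missing at random. The mechanism is unknown, need not be smooth, and may rule out complete observation of most trajectories. If complete curves occur with positive probability, every diverging number of conjugate gradient steps works. If only pairs of points are observed together, early stopping works for every tolerance that decreases slowly enough. We prove that this dependence on the model cannot be removed, because no classifier is then consistent for all models. For mechanisms that are not missing at random, complete curves still allow perfect classification whenever the populations do, whereas a positive optimal error is in general unattainable.

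**Key words and phrases:** Classification; conjugate gradients; dropout; functional data; ignorability; missing at random; partial observation.

## 1 Introduction

The problem treated here is to assign a random function to one of two groups when the training curves are recorded only on parts of their domain. For Gaussian groups with a common covariance operator, Delaigle and Hall (2012) showed that linear rules approach the optimal error and that this error can be zero. Berrendero et al. (2018) linked the zero-error case to mutual singularity of the two distributions.

Kraus and Stefanucci (2019) carried this theory over to incomplete training curves, or fragments. They estimate the means and the covariance from the values available at each point and pair of points, and apply conjugate gradients to the estimates. Their Theorem 1 states that the misclassification probability converges in probability to the optimum. It has three main hypotheses:

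- every pair of points is observed in a non-vanishing fraction of the curves;
- the number of steps obeys a growth condition involving the unknown means and covariance;
- the observation domains are independent of the curves.

The last hypothesis fails as soon as recording reacts to what has been recorded, for example when follow-up ends because a marker has reached a critical level. The available-case estimators are then inconsistent in general.

Our main result, Theorem 1, replaces independence by missingness at random in the sense of Rubin (1976). We do not model the mechanism, and we do not bound the observation probabilities from below conditionally on the curve.

In a finite-dimensional model one would ignore such a mechanism and maximize the likelihood. For curves there are two obstacles. Gaussian measures on a function space have no common dominating measure, so there is no likelihood. Moreover, reducing the curves to finitely many coordinates destroys missingness at random, since the mechanism may depend on observed details that the reduction discards. We show that ignorability is recovered as the reduction is refined, uniformly over all competing Gaussian models. A bounded version of the likelihood then gives consistent estimators.

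Two further results delimit what is possible. Without complete curves, no single classifier is consistent for all mechanisms that are missing at random, although one exists for independent domains (Theorem 3). With complete curves and an unrestricted mechanism, the optimal error can be guaranteed exactly when it is zero (Theorem 4).

For background on ignorability in general sample spaces, see Jacobsen and Keiding (1995) and Gill et al. (1997).

## 2 Linear classification and ignorable observation domains

Let $\mathcal I=(0,1)$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(\mathcal I)$. A curve $X$ from group $j=0,1$ has the Gaussian distribution $P_j$ with mean $\mu_j$ and injective covariance operator $\mathscr R$, where $\mu=\mu_1-\mu_0\ne0$. The groups are equally likely, and the curve to be classified is observed on $\mathcal I$. Put $\|\psi\|_{\mathscr R}^2=\langle\psi,\mathscr R\psi\rangle$ and $\Delta=\|\mathscr R^{-1/2}\mu\|\in(0,\infty]$, so that

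$$\Delta^{-2}=\inf\{\|\psi\|_{\mathscr R}^2:\langle\mu,\psi\rangle=1\}.\tag{1}$$

The smallest misclassification probability of any rule is $1-\Phi(\Delta/2)$ (Berrendero et al., 2018).

We compute projection directions by conjugate gradients. The input is a function $b\neq0$ and a positive semidefinite operator $\mathscr S$ that is injective on an invariant subspace containing $b$.

**Algorithm 1.** Conjugate gradient direction for $(\mathscr S,b)$

> Set $\psi_0=0$ and $\nu_0=\zeta_0=b$. For $i=0,1,\ldots$, while $\zeta_i\ne0$, compute
>
> $f_i=\|\zeta_i\|^2/\langle\nu_i,\mathscr S\nu_i\rangle$, $\quad\psi_{i+1}=\psi_i+f_i\nu_i$,
>
> $\zeta_{i+1}=\zeta_i-f_i\mathscr S\nu_i$, $\quad\nu_{i+1}=\zeta_{i+1}+\|\zeta_{i+1}\|^2\|\zeta_i\|^{-2}\nu_i$.
>
> Once a residual $\zeta_i$ vanishes, keep the iterate fixed. After $m\ge1$ steps return $\chi_m=\psi_m/\langle b,\psi_m\rangle$.

The residuals are orthogonal, and $\psi_m$ minimizes $\frac12\langle\psi,\mathscr S\psi\rangle-\langle b,\psi\rangle$ over the span of $b,\mathscr Sb,\ldots,\mathscr S^{m-1}b$ (Hestenes and Stiefel, 1952). Hence $\chi_m$ minimizes $\langle\psi,\mathscr S\psi\rangle$ over this span subject to $\langle b,\psi\rangle=1$. Following Hanke (1995), we monitor the iteration through

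$$G_m=\sum_{i<m:\ \zeta_i\ne0}\|\zeta_i\|^{-2}.$$

**Proposition 1.** *(a) For every $m$, $\|\chi_m\|^2\le G_m$.*

*(b) Let $\mathscr S_n\to\mathscr S$ in operator norm and $b_n\to b\ne0$, and let $\chi^{(n)}$ be the output of $m_n$ steps for $(\mathscr S_n,b_n)$. If $\liminf m_n$ is at least the dimension, finite or infinite, of the span of $b,\mathscr Sb,\mathscr S^2b,\ldots$, then*

$$\limsup_n\,\langle\chi^{(n)},\mathscr S_n\chi^{(n)}\rangle\le\inf\{\langle\psi,\mathscr S\psi\rangle:\langle b,\psi\rangle=1\}.$$

All proofs are collected in Appendix A.

A training curve is recorded on a random finite union of intervals $O$, and we see $(O,1_OX)$. Finitely many points do not matter, so we take $O$ in the set $\mathcal O$ of finite, possibly empty, unions of open subintervals of $\mathcal I$ with disjoint closures. Identifying each union with its list of endpoints makes $\mathcal O$ a Polish space. The curve is *missing at random* if one of the following conditions holds.

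**(M1)** There are a probability measure $\lambda$ on $\mathcal O$ and a Borel function $g\ge0$ such that $\Pr(O\in do\mid X)=g(o,X)\lambda(do)$ and, for all $o\in\mathcal O$ and $x\in L^2(\mathcal I)$,

$$g(o,x)=g(o,1_ox),\qquad\int g(o',x)\,\lambda(do')\le1.$$

**(M2)** We have $O=(0,\tau)$ with $0\le\tau\le1$, and for each $t$ the probability $\Pr(\tau\le t\mid X)$ is almost surely a function of $1_{(0,t)}X$.

Condition (M1) is the usual definition, called everywhere missing at random by Seaman et al. (2013). It covers all domains independent of the curve, with $g=1$. It also covers gaps triggered by recorded values and dropout with a hazard depending on the recorded past. Condition (M2) adds dropout at stopping times without a conditional density, such as first passage times.

Let $\mathcal P$ be a partition of $\mathcal I$ by finitely many knots into $D$ open intervals, called cells. Write $\bar x\in\mathbb R^D$ for the vector with entries $|A|^{-1/2}\int_Ax$, $A\in\mathcal P$, and $a(o)$ for the set of cells contained in $o$. From a fragment we can compute

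$$Z=\big(a(O),\bar X_{a(O)}\big).$$

Let $\theta$ consist of a mean vector and a positive definite $D\times D$ covariance matrix. Denote by $p_\theta(Z)$ the corresponding marginal normal density of the coordinates in $a(O)$, with $p_\theta(Z)=1$ if there are none. Let $\theta^\circ$ be the true parameter of $\bar X$, and put $L_\theta=p_\theta(Z)/p_{\theta^\circ}(Z)$.

If the mechanism were ignorable for the reduced data, we would have $\mathsf EL_\theta\le1$ for all $\theta$. To measure the failure of this inequality, define

$$u(L)=\frac{L-1}{L+1},\qquad w(L)=u(L)+\tfrac12u(L)^2,\qquad\beta(\mathcal P)=\sup_\theta\mathsf E\,w(L_\theta)\ge0.$$

Since $(L-1)/2=u+u^2/(1-u)$ and $|u|\le1$,

$$-\tfrac12\le w(L)\le\min\{\tfrac32,\tfrac12(L-1)\}.\tag{2}$$

In particular, $\beta(\mathcal P)=0$ when $O$ is independent of $X$.

Call $t\in\mathcal I$ a *fixed endpoint* if it is an endpoint of $O$ with positive probability. There are at most countably many such points. A sequence of partitions is *admissible* if each dyadic rational in $\mathcal I$ and each fixed endpoint is eventually a knot.

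**Proposition 2.** *If the curve is missing at random, then $\beta(\mathcal P_k)\to0$ along every admissible sequence of partitions.*

This is the main step of the paper. The supremum in $\beta$ runs over all non-degenerate Gaussian laws in a growing dimension, and no continuity of the mechanism is assumed.

## 3 Empirical classifiers for curves missing at random

The training data come from independent pairs $(X_{ji},O_{ji})$, identically distributed within each group. We use $n$ pairs from each group, where $n$ is the smaller sample size. The two groups may have different mechanisms.

Let $h=h_n$ be powers of two with $h_n\to\infty$ and $h_n\le n^{1/21}$. List the endpoints of $O_{01},O_{11},\ldots,O_{0h},O_{1h}$ in this order. The knots of the partition $\mathcal P_n$ are the multiples of $1/h$ and the first $h$ entries of the list, or all entries if there are fewer. Thus $D\le2h$. From the remaining curves we compute

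$$\Upsilon_j(\theta)=\sup_{\theta'}\frac1{n-h}\sum_{i=h+1}^nu\left\{\frac{p_{\theta'}(Z_{ji})}{p_\theta(Z_{ji})}\right\},$$

and choose $\hat\theta_j$ with $\Upsilon_j(\hat\theta_j)\le\inf\Upsilon_j+1/n$. The criterion is continuous in $\theta$, so a measurable choice can be made from a countable dense set. With the logarithm in place of $u$, this would be maximum likelihood ignoring the mechanism. The bounded criterion is a variant of the $\rho$-estimator of Baraud et al. (2017) and Baraud and Birgé (2018).

The mean vector in $\hat\theta_j$ defines a step function $\hat\mu_j$. The covariance matrix defines an operator $\hat{\mathscr R}_j$ on the step functions, extended by zero on their orthogonal complement. Put $\hat\mu=\hat\mu_1-\hat\mu_0$ and $\hat{\mathscr R}=(\hat{\mathscr R}_0+\hat{\mathscr R}_1)/2$. Algorithm 1 applied to $(\hat{\mathscr R},\hat\mu)$ gives $\hat\chi_m$ and $\hat G_m$. The classifier with direction $\chi$ is

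$$\hat C(X)=1\{\langle X-(\hat\mu_0+\hat\mu_1)/2,\chi\rangle>0\}.\tag{3}$$

Its misclassification probability is understood conditionally on the training data.

**Assumption 1.** *In each group,*

*(a) the curves are missing at random;*

*(b) there is $\delta>0$ such that $\Pr(s\in O,\,t\in O)\ge\delta$ for almost all $(s,t)\in\mathcal I^2$.*

Part (b) is the pairwise coverage requirement of Kraus and Stefanucci (2019), written for identically distributed domains. It concerns only the marginal law of $O$ and does not require complete curves.

With $\beta_j$ denoting $\beta$ in group $j$, set

$$\varepsilon_n=\Big\{\max_j\beta_j(\mathcal P_n)+n^{-1/4}\Big\}^{1/2}.$$

**Proposition 3.** *Let Assumption 1 hold. Then $\varepsilon_n\to0$ almost surely. There is a constant $C$ such that, almost surely for all large $n$, every step function $\psi$ on $\mathcal P_n$ satisfies*

$$|\langle\hat\mu_j-\mu_j,\psi\rangle|\le C\varepsilon_n\|\psi\|,\qquad|\langle\psi,(\hat{\mathscr R}_j-\mathscr R)\psi\rangle|\le C\varepsilon_n\|\psi\|^2\qquad(j=0,1).\tag{4}$$

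*If $\Pr(O=\mathcal I)>0$ in both groups, then (4) holds with $\|\psi\|_{\mathscr R}$ in place of $\|\psi\|$. In either case, almost surely $\hat\mu_j\to\mu_j$ in $L^2(\mathcal I)$ and $\hat{\mathscr R}\to\mathscr R$ in operator norm.*

We can now state the main result.

**Theorem 1.** *Let Assumption 1 hold, and let $m_n$ be any integers, possibly data dependent, with $m_n\to\infty$ almost surely.*

*(a) If $\Pr(O=\mathcal I)>0$ in both groups, the misclassification probability of the classifier with direction $\hat\chi_{m_n}$ converges almost surely to $1-\Phi(\Delta/2)$.*

*(b) Whether or not complete curves occur, let $\alpha_n>0$ satisfy*

$$\alpha_n\to0,\qquad\varepsilon_n/\alpha_n\to0\quad\text{almost surely}.\tag{5}$$

*Let $\hat m_n$ be the largest $m\le m_n$ with $\hat G_m\le1/\alpha_n$, or $1$ if there is none. Then the misclassification probability of the classifier with direction $\hat\chi_{\hat m_n}$ converges almost surely to $1-\Phi(\Delta/2)$. The same holds for the ridge direction $(\hat{\mathscr R}+\alpha_n\mathscr I)^{-1}\hat\mu$, where $\mathscr I$ is the identity.*

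*(c) Every deterministic sequence $\alpha_n$ that tends to zero slowly enough satisfies (5). If the domains are independent of the curves, it suffices that $\alpha_n\to0$ and $n^{1/8}\alpha_n\to\infty$.*

The theorem covers finite and infinite $\Delta$, and it places no conditions on eigenvalue decay or spacings. In part (a) the partition provides all the regularization that is needed.

The groups are estimated separately, so in the setting of part (a) their covariances need not agree.

**Theorem 2.** *Let $P_0$ and $P_1$ be Gaussian with injective, possibly different, covariance operators. Suppose that in both groups the curves are missing at random and $\Pr(O=\mathcal I)>0$. Assign $X$ to the group whose fitted $D$-variate density at $\bar X$ is larger. The misclassification probability of this rule converges almost surely to the smallest one attainable for $P_0$ and $P_1$.*

It remains to place these results among earlier ones. Relative to Theorem 1 of Kraus and Stefanucci (2019), independence is weakened to missingness at random and the convergence is almost sure. Their growth condition disappears when complete curves occur, and it is replaced by a distribution-free stopping rule when the domains are independent. In exchange, we take the domains to be identically distributed and use estimators for which we have no efficient algorithm. We do not obtain rates for the excess error.

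For complete data, Blanchard and Krämer (2010) and Babii et al. (2024) study data-driven stopping of partial least squares. Wang et al. (2021) give classification rates for complete or regularly sampled Gaussian curves. Cai and Zhang (2019) treat discriminant analysis with coordinates missing completely at random. Descary and Panaretos (2019) and Waghmare and Panaretos (2022) relax pairwise coverage in covariance estimation, with domains unrelated to the curves.

James and Hastie (2001) classify fragments through a Gaussian likelihood in a fixed spline model. Liebl and Rameseder (2019) estimate means and covariances of differentiable curves under a particular kind of systematic missingness. Mojirsheibani and Shaw (2018) allow general dependence with finitely many patterns, but their target is the best rule for a new curve that has undergone the same selection as the training curves. We know of no earlier result attaining the population optimum for general Gaussian curves under an unspecified mechanism that is missing at random.

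## 4 The role of complete curves

How slowly $\alpha_n$ must decrease in Theorem 1(b) depends on the model. One might hope to learn this from the data, or to avoid tuning by using another classifier. The next result excludes both possibilities. Here a classifier is any measurable, possibly randomized, function of the training data and the new curve.

**Theorem 3.** *Consider the models of Section 2 that satisfy Assumption 1 with (M1), $\delta=1/300$ and four possible observation domains. No sequence of classifiers has expected misclassification probability converging to $1-\Phi(\Delta/2)$ in all these models.*

*More precisely, suppose that a sequence has limit zero in all of them with $\Delta=\infty$. Then for every $\eta>0$ there is such a model with $1-\Phi(\Delta/2)<\eta$ in which its expected misclassification probability tends to $1/2$ along a subsequence.*

By Theorem 1, one classifier does serve all models with independent domains, and one serves all models with complete curves. The obstruction arises only when both properties are absent. The proof hides the variables driving the mechanism among fine details of the observed part. It is related in spirit to the obstruction to uniform consistency found by Robins and Ritov (1997).

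When complete curves occur, we can also determine what survives without any assumption on the mechanism.

**Theorem 4.** *Let the dependence between $O$ and $X$ be arbitrary, with $\Pr(O=\mathcal I)>0$ in both groups.*

*(a) Suppose that $\Delta=\infty$. Project the complete training curves on the step functions with $h_n$ equal cells. Use their sample means and the average of their two sample covariance operators in Algorithm 1 and in (3). For any $m_n\to\infty$, the misclassification probability after $m_n$ steps tends to zero almost surely.*

*(b) Suppose that $\Delta<\infty$. There are such mechanisms under which every classifier, at every sample size, has expected misclassification probability at least $1/2$ for one of the two labellings $(P_0,P_1)$ and $(P_1,P_0)$.*

## 5 Threshold dropout example

Let $X(t)=jt+B(t)$ in group $j$, where $B$ is standard Brownian motion. Then $\Delta=1$, and the optimal rule chooses group 1 when $X(1)>1/2$. Suppose that recording of a training curve ends when it first reaches $1/4$. Condition (M2) holds, and complete curves have positive probability in both groups.

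No recorded value exceeds $1/4$. Hence neither do the available-case means, the complete-case means, or any weighted average of recorded values, although $\mu_1(t)=t$. A centroid rule based on these averages has the wrong threshold even if it is given the optimal statistic $X(1)$. Inverse probability weighting is unavailable because $\Pr(O=\mathcal I\mid X)$ is zero or one.

In fact, no complete training curve ever falls in the region that the optimal rule assigns to group 1. Nevertheless, the error of the classifier in Theorem 1(a) converges almost surely to $1-\Phi(1/2)$.

## A Proofs

For a random variable $q$, write $\|q\|_r=(\mathsf E|q|^r)^{1/r}$. The constant $C$ may change from line to line. We use three published facts.

**(F1)** There is an absolute constant $C_0$ such that every non-zero polynomial $q$ of degree at most two in a non-degenerate Gaussian vector, of any dimension, satisfies

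$$\Pr(|q|\le s\|q\|_2)\le C_0s^{1/2}\quad(s>0),\qquad\|q\|_4\le C_0\|q\|_1.$$

See Carbery and Wright (2001, Theorem 8) and Janson (1997, Chapter 5).

**(F2)** Consider $N$ independent, identically distributed observations and a class of sets with Vapnik–Chervonenkis dimension $V$. The largest difference between relative frequencies and probabilities exceeds $s$ with probability at most $8(N+1)^Ve^{-Ns^2/32}$ (Devroye et al., 1996, Chapters 12 and 13).

**(F3)** Suppose that a class of sets has $d$ real parameters and that membership can be decided by $t$ arithmetic operations, comparisons and evaluations of the exponential function. Then $V\le Cd^2t^2$ (Anthony and Bartlett, 1999, Theorem 8.14).

### A.1 Proof of Proposition 1

As long as $\zeta_i\ne0$, the recursion gives

$$\frac{\nu_i}{\|\zeta_i\|^2}=\sum_{l\le i}\frac{\zeta_l}{\|\zeta_l\|^2}.$$

The residuals are orthogonal and $\zeta_0=b$. So for $i<m$ this function has inner product one with $b$ and squared norm at most $G_m$. Since $f_i>0$, the output $\chi_m$ is a convex combination of these functions. This proves (a).

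For (b), the closed span of $b,\mathscr Sb,\ldots$ and its orthogonal complement are invariant under $\mathscr S$. Projection on the span therefore preserves $\langle b,\psi\rangle$ and does not increase $\langle\psi,\mathscr S\psi\rangle$. Hence the infimum can be approached by functions $p(\mathscr S)b$, where $p$ is a polynomial of degree less than the dimension of the span.

For such $p$ we have $p(\mathscr S_n)b_n\to p(\mathscr S)b$, and $\deg p<m_n$ for large $n$. Normalizing $p(\mathscr S_n)b_n$ and using the minimizing property of $\chi^{(n)}$ proves (b). ∎

### A.2 Proof of Proposition 2

*Case (M1).* Here we use only that the longest cell of $\mathcal P_k$ shrinks to zero. This implies that the projections $\Pi_k$ on the step functions converge strongly to the identity.

Fix $\eta>0$. By Lusin's theorem there is a compact set $E\subset\mathcal O\times L^2(\mathcal I)$ with $\Pr\{(O,X)\in E\}\ge1-\eta$ such that the restriction of $g$ to $E$ is continuous. For a vector $z$ indexed by the cells of $\mathcal P_k$, define

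$$F_k(z)=\{(o,x)\in E:\bar x_{a(o)}=z_{a(o)}\},\qquad g_k(o,z)=\max\{g(o,x):(o,x)\in F_k(z)\},$$

where an empty maximum is zero.

The functions $g_k$ are bounded by $\max_Eg$. They are Borel, being upper semicontinuous on each of the finitely many Borel sets on which $a(o)$ is constant. Moreover, $g_k(o,z)$ depends on $z$ only through $z_{a(o)}$, and $g(o,x)1_E(o,x)\le g_k(o,\bar x)$. Let $N_\theta$ be the normal law with parameter $\theta$. Changing measure separately for each $o$ gives

$$\mathsf E\{L_\theta1_E(O,X)\}\le\iint g_k(o,z)\,N_\theta(dz)\,\lambda(do)\le\gamma_k,\qquad\gamma_k=\sup_z\int g_k(o,z)\,\lambda(do).\tag{6}$$

We claim that $\limsup\gamma_k\le1$. Otherwise there are vectors $z_k$ such that, along a subsequence, $\int g_k(o,z_k)\lambda(do)$ converges to a number larger than one. The sets $F_k(z_k)$ are then non-empty for large $k$. Since $E$ is compact, their closures converge in the Hausdorff metric, along a further subsequence, to a set $F\subset E$. We work along this subsequence and show that the fragments in $F$ are pieces of one curve.

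Two elements $(o,x)$ and $(o',x')$ of $F$ are limits of elements $(o_k,x_k)$ and $(o_k',x_k')$ of $F_k(z_k)$. Let $J$ be a compact interval in $o\cap o'$. For large $k$, every cell meeting $J$ lies in $o_k\cap o_k'$, so $\Pi_kx_k=\Pi_kx_k'$ on $J$. Passing to the limit shows that $x=x'$ almost everywhere on $o\cap o'$.

Let $U$ be the union of all sets $o$ occurring in $F$. Countably many of these open sets cover $U$. Hence there is a measurable function $x^*$, zero outside $U$, with

$$x^*=x\quad\text{almost everywhere on }o,\qquad\text{for every }(o,x)\in F.$$

By compactness of $E$, the component intervals of these sets have length at least some $c>0$. Every compact subset of $U$ has a finite cover by such intervals in which no point is covered more than twice. This cover has at most $2/c$ members. Consequently $\|x^*\|^2\le(2/c)\max_E\|x\|^2$, so $x^*\in L^2(\mathcal I)$.

Now fix $o$ with $\limsup g_k(o,z_k)>0$. Along a subsequence realizing this upper limit, the maximizers in the definition of $g_k(o,z_k)$ have a cluster point $x$, and $(o,x)\in F$. Continuity on $E$ and (M1) give

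$$\limsup_kg_k(o,z_k)=g(o,x)=g(o,x^*).$$

Thus $\limsup_kg_k(o,z_k)\le g(o,x^*)$ for every $o$. The reverse Fatou lemma yields

$$\limsup_k\int g_k(o,z_k)\,\lambda(do)\le\int g(o,x^*)\,\lambda(do)\le1.$$

This contradiction proves the claim. Finally, (2) and (6) give $\beta(\mathcal P_k)\le(\gamma_k-1+\eta)/2+3\eta/2$. Hence $\limsup\beta(\mathcal P_k)\le2\eta$, and $\eta$ was arbitrary.

*Case (M2).* Fix $\eta>0$. Choose $0=t_0<\cdots<t_r=1$ such that the interior points are dyadic rationals or atoms of $\tau$, and $\Pr(t_{i-1}<\tau<t_i)\le\eta$ for all $i$. For large $k$ the interior points are knots.

Let $\tau'=\min\{t_i:t_i\ge\tau\}$. Then $\Pr(\tau'=t_i\mid X)=\pi_i(X)$, where $\pi_i\geq0$ is a Borel function of the restriction to $(0,t_i)$. Replace $\pi_i$ successively by $\min(\pi_i,1-\sum_{l<i}\pi_l)$. This changes nothing almost surely and makes the sum at most one everywhere. So the domain $(0,\tau')$ satisfies (M1).

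For given $k$ and $\theta$, let $\ell(t)$ be the log likelihood ratio of $\theta$ to $\theta^\circ$ based on the cells contained in $(0,t)$. Then $\log L_\theta=\ell(\tau)$. The first case shows that $\sup_\theta\mathsf Ew(e^{\ell(\tau')})\to0$. It remains to bound the expectation of

$$T=w(e^{\ell(\tau)})-w(e^{\ell(\tau')})$$

from above, uniformly in $k$ and $\theta$. Note that $T\le2$ and that $y\mapsto w(e^y)$ is Lipschitz with constant one.

Along the knots, $e^\ell$ is a positive martingale for the filtration generated by the successive coordinates of $\bar X$. Write the Doob decomposition of the supermartingale $\ell$ as $\ell=N-V$, where $N$ is a martingale and $V$ is increasing. Both are polynomials of degree at most two in $\bar X$. Put $K(t)=\mathsf EV(t)=-\mathsf E\ell(t)$ and $K_i=K(t_i)-K(t_{i-1})$.

The increment $Y=\ell(t_i)-\ell(t_{i-1})$ satisfies $\mathsf E(e^Y-1-Y)=K_i$. Therefore $\mathsf EY_+^2\le2K_i$ and $\mathsf E|Y|\le K_i+2(2K_i)^{1/2}$. So the increments of $N$ and $V$ over $[t_{i-1},t_i]$ have first absolute moments at most $C(K_i+K_i^{1/2})$. By (F1) and Doob's maximal inequality,

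$$S_i=\sup_{t_{i-1}\le t\le t_i}|\ell(t)-\ell(t_i)|\quad\text{satisfies}\quad\|S_i\|_4\le C(K_i+K_i^{1/2}).$$

Fix $M\ge1$. Let $i^*$ be the first index with $K(t_{i^*})>M$, or $r+1$ if there is none. The Cauchy–Schwarz inequality gives

$$\mathsf E\big(T^21\{\tau\le t_{i^*-1}\}\big)\le\sum_{i<i^*}\eta^{1/2}\|S_i\|_4^2\le C\eta^{1/2}M\sum_{i<i^*}K_i\le C\eta^{1/2}M^2.$$

If $i^*\le r$, the event $t_{i^*-1}<\tau<t_{i^*}$ contributes at most $2\eta$ to $\mathsf ET$.

For the event $\tau\ge t_{i^*}$, note that $\|\ell(t_{i^*})\|_2>M$. By (F1) and Markov's inequality for $e^{\ell(t_{i^*})}$,

$$\Pr\{\ell(t_{i^*})\ge-M^{1/2}\}\le C_0M^{-1/4}+\exp(-M^{1/2}).$$

Given $\ell(t_{i^*})<-M^{1/2}$, the maximal inequality for positive martingales shows that $\ell$ later exceeds $-M^{1/2}/2$ with probability at most $\exp(-M^{1/2}/2)$. If it does not, and $\tau\ge t_{i^*}$, then (2) gives $T\le\exp(-M^{1/2}/2)$.

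Altogether, with an absolute constant $C$,

$$\limsup_k\beta(\mathcal P_k)\le C(M\eta^{1/4}+\eta+M^{-1/4}).$$

Let $\eta\to0$ and then $M\to\infty$. ∎

### A.3 Proof of Proposition 3

Each fixed endpoint of either group almost surely occurs at a finite position in the list of observed endpoints. Thus $(\mathcal P_n)$ is almost surely admissible for both groups, and $\varepsilon_n\to0$ by Proposition 2.

*Step 1: a fixed coarse partition.* Choose $N$ such that in each group $O$ has more than $N$ endpoints with probability at most $\delta/4$. For a Borel set $B\subset\mathcal I$, count the endpoints of $O$ in $B$ when $O$ has at most $N$ endpoints, and count zero otherwise. Let $\kappa(B)$ be the expected count, summed over the groups.

The measure $\kappa$ is finite, and its atoms are fixed endpoints. Taking its large atoms and a fine dyadic grid as knots gives a partition $\mathcal B$ whose open cells have $\kappa$-measure at most $\delta/8$.

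If a cell meets $O$ and contains no endpoint of $O$, it lies in $O$. Assumption 1(b) therefore gives, in each group,

$$\Pr(B\cup B'\subset O)\ge\delta-\delta/4-2\delta/8=\delta/2\qquad(B,B'\in\mathcal B).$$

Almost surely, $\mathcal P_n$ eventually refines $\mathcal B$. If complete curves have positive probability in both groups, we instead take $\mathcal B=\{\mathcal I\}$.

*Step 2: the fitted likelihood ratio is close to one.* Fix a group and omit its index. Conditionally on $\mathcal P_n$, the observations entering $\Upsilon$ are independent and identically distributed.

The sets $\{\log(p_{\theta'}/p_\theta)>y\}$ have $O(D^2)$ parameters. Membership is decided by computing two determinants, two quadratic forms and one exponential, which takes $O(D^3)$ operations. By (F3), their Vapnik–Chervonenkis dimension is $O(D^{10})=O(n^{10/21})$.

Apply (F2) with $s=n^{-1/4}$, the Borel–Cantelli lemma, and the identity $u=-1+\int_{-1}^11\{u>y\}\,dy$. Almost surely for large $n$, all the averages in the definition of $\Upsilon$ are within $2n^{-1/4}$ of their expectations.

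From now on, expectations refer to a fresh pair $(X,O)$, with $\mathcal P_n$ and $\hat\theta$ held fixed. Write $\beta=\beta(\mathcal P_n)$. Since $u\le w$, we have $\Upsilon(\theta^\circ)\le\beta+2n^{-1/4}$. Since $u(1/L)=-u(L)$, choosing $\theta'=\theta^\circ$ gives

$$-\mathsf Eu(L_{\hat\theta})\le\Upsilon(\hat\theta)+2n^{-1/4}\le\beta+5n^{-1/4}.$$

Consequently

$$\mathsf Eu(L_{\hat\theta})^2=2\mathsf Ew(L_{\hat\theta})-2\mathsf Eu(L_{\hat\theta})\le10\varepsilon_n^2.\tag{7}$$

*Step 3: removing the selection.* Fix $B,B'\in\mathcal B$. For $o\in\mathcal O$, let $q_o(X)$ be the log likelihood ratio of $\hat\theta$ to $\theta^\circ$ on the cells $a(o)$. We claim that there are constants $c,C>0$ such that, for every large $n$, some $o\supset B\cup B'$ and some function $0\le f\le1$ satisfy

$$\mathsf Ef(X)\ge c,\qquad\mathsf E\big[f(X)\tanh^2\{q_o(X)/2\}\big]\le C\varepsilon_n^2.\tag{8}$$

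Note that $u(e^q)=\tanh(q/2)$. If $\Pr(O=\mathcal I)>0$, then (8) follows from (7) with $o=\mathcal I$ and $f(X)=\Pr(O=\mathcal I\mid X)$. This covers (M2), under which Assumption 1(b) forces $\Pr(\tau=1)\ge\delta$.

Otherwise (M1) holds. Put $f_o=\min\{g(o,\cdot),1\}$. By Step 1, the set of $o\supset B\cup B'$ with $\mathsf Ef_o(X)\ge c$ has positive $\lambda$-measure for some $c>0$. This set does not depend on $n$. By (7), the integral of $\mathsf E\{f_o\tanh^2(q_o/2)\}$ over it is at most $10\varepsilon_n^2$, so one of its elements satisfies (8).

We now use polynomial anti-concentration, as Daskalakis et al. (2018) do for truncated Gaussian samples. Choose $s$ with $C_0s^{1/2}=c/2$. By (F1) and (8),

$$\tfrac c2\tanh^2(s\|q_o\|_2/2)\le C\varepsilon_n^2.$$

Since $\varepsilon_n\to0$, for large $n$ this implies

$$\|q_o\|_2\le C\varepsilon_n.\tag{9}$$

*Step 4: means and covariances.* Let $(m,\Sigma)$ and $(\hat m,\hat\Sigma)$ be the true and fitted parameters of the coordinates in $a(o)$. Put $T=\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}$ and $v=\Sigma^{-1/2}(\hat m-m)$. In terms of a standard normal vector $\xi$,

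$$q_o=\text{constant}+\tfrac12|\xi|^2-\tfrac12(\xi-v)^{\mathsf T}T(\xi-v),\qquad\operatorname{var}q_o=\tfrac12\operatorname{tr}\{(T-I)^2\}+|Tv|^2.$$

By (9), both $|v|$ and the operator norm of $T^{-1}-I$ are at most $C\varepsilon_n$ for large $n$. Hence, for step functions $\psi$ and $\varphi$ vanishing outside $B\cup B'$,

$$|\langle\hat\mu_j-\mu_j,\psi\rangle|\le C\varepsilon_n\|\psi\|_{\mathscr R},\qquad|\langle\psi,(\hat{\mathscr R}_j-\mathscr R)\varphi\rangle|\le C\varepsilon_n\|\psi\|_{\mathscr R}\|\varphi\|_{\mathscr R}.$$

For $\mathcal B=\{\mathcal I\}$ this is the stronger form of (4). In general, write $\psi=\sum_B1_B\psi$, sum over the cells and pairs of cells of $\mathcal B$, and use $\sum_B\|1_B\psi\|_{\mathscr R}\le C\|\psi\|$ to obtain (4).

By (4), $\hat\mu_j-\Pi_n\mu_j$ and $\hat{\mathscr R}-\Pi_n\mathscr R\Pi_n$ tend to zero in norm. The last assertion follows because $\Pi_n$ converges strongly to the identity and $\mathscr R$ is compact. ∎

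### A.4 Proof of Theorem 1

We work on the event of probability one on which the hypotheses and the conclusions of Proposition 3 hold. Let $\chi$ be the direction in question, normalized by $\langle\hat\mu,\chi\rangle=1$. It suffices to show that

$$\limsup\|\chi\|_{\mathscr R}^2\le\Delta^{-2},\qquad\langle\hat\mu_j-\mu_j,\chi\rangle\to0\quad(j=0,1).\tag{10}$$

Indeed, in group $j$ the statistic in (3) is then normal with mean $j-\frac12+o(1)$ and variance at most $\Delta^{-2}+o(1)$. The upper limit of the error is therefore at most $1-\Phi(\Delta/2)$, and no rule has a smaller error.

For (a), Proposition 1(b) and (1) give $\limsup\langle\chi,\hat{\mathscr R}\chi\rangle\le\Delta^{-2}$. The direction is a step function, so the stronger form of (4) yields

$$(1-C\varepsilon_n)\|\chi\|_{\mathscr R}^2\le\langle\chi,\hat{\mathscr R}\chi\rangle,\qquad|\langle\hat\mu_j-\mu_j,\chi\rangle|\le C\varepsilon_n\|\chi\|_{\mathscr R}.$$

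This proves (10).

For (b), by (4) it is enough to establish

$$\limsup\langle\chi,\hat{\mathscr R}\chi\rangle\le\Delta^{-2},\qquad\varepsilon_n\|\chi\|^2\to0.\tag{11}$$

Let $d$ be the dimension of the span of $\mu,\mathscr R\mu,\ldots$, and fix a finite $m\le d$. In Algorithm 1 for $(\mathscr R,\mu)$, the first $m$ residuals are non-zero and the corresponding denominators are positive. By continuity, $\hat G_m$ has a finite limit. As $\alpha_n\to0$, it follows that $\liminf\hat m_n\ge d$ and that $\hat G_{\hat m_n}\le1/\alpha_n$ eventually. The two parts of Proposition 1, with (5), now give (11).

The normalized ridge direction is also a step function. It minimizes $\langle\psi,\hat{\mathscr R}\psi\rangle+\alpha_n\|\psi\|^2$ subject to $\langle\hat\mu,\psi\rangle=1$. Comparison with $\psi/\langle\hat\mu,\psi\rangle$, for fixed $\psi$ as in (1), shows that the upper limit of the minimum is at most $\Delta^{-2}$. In particular $\alpha_n\|\chi\|^2$ is bounded, and (11) follows.

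For (c), choose $n_1<n_2<\cdots$ with $\Pr(\sup_{n\ge n_l}\varepsilon_n>l^{-2})\le2^{-l}$. By the Borel–Cantelli lemma, (5) holds for every null sequence with $\alpha_n\ge1/l$ whenever $n_l\le n<n_{l+1}$. For independent domains $\beta_j=0$, so $\varepsilon_n=n^{-1/8}$. ∎

### A.5 Proof of Theorem 2

The derivation of (9) treats each group separately, and here it applies with $o=\mathcal I$. The Kullback–Leibler divergence between the true and fitted laws of $\bar X$ is $-\mathsf Eq_{\mathcal I}\le\|q_{\mathcal I}\|_2\to0$. By Pinsker's inequality, the $L^1$ errors of both fitted densities tend to zero.

The error of the plug-in rule exceeds the optimal error based on $\bar X$ by at most the sum of these $L^1$ errors. Finally, $\bar X$ determines the averages of $X$ over $h_n$ equal cells, and the dyadic averages generate the Borel $\sigma$-field of $L^2(\mathcal I)$. By martingale convergence of the posterior probabilities, the optimal error based on $\bar X$ converges to that based on $X$. ∎

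### A.6 Proof of Theorem 3

We construct models $M_k$, $k=0,1,\ldots,\infty$, indexed by positive integers $i_1,i_2,\ldots$ with $i_{l+1}\ge i_l+2$. The model $M_k$ depends only on $i_1,\ldots,i_k$.

*The curves.* Let $B_0,\ldots,B_3$ be the quarters of $\mathcal I$, and let $(e_{rl})_{l\ge1}$ be an orthonormal basis of $L^2(B_r)$. Put

$$X=\sum_{l\ge1}2^{-l}\Big\{W_le_{0l}+\sum_{r=1}^3(Y_r+\xi_{rl})e_{rl}\Big\}.$$

Here the $W_l$ and $\xi_{rl}$ are independent standard normal variables, and $Y\in\mathbb R^3$ is defined below. The restriction of $X$ to $B_0$ determines $W=(W_l)$. For $r\ge1$, the restriction to $B_r$ determines $Y_r$ by the law of large numbers.

Let $\mathbf 1=(1,1,1)$, and let $H$ be the plane orthogonal to $\mathbf 1$. Fix $y\in H\setminus\{0\}$ with $1-\Phi(|y|/2)<\eta$. Through an orthonormal basis of $H$, regard $U_l=(W_{i_l},W_{i_l+1})$ as a standard normal vector in $H$. Let $\xi$ be a further independent standard normal vector in $H$. In model $M_k$ and group $j$, set

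$$Y=j(y+s_k\mathbf 1)+\sum_{l\le k}2^{-l}U_l+\sigma_k\xi,\qquad s_k=-\sum_{l>k}4^{-l},\qquad\sigma_k^2=1+\sum_{l>k}4^{-l}(1-2^{-l}).$$

The two groups are Gaussian with a common covariance operator. It is injective: if $\langle X,\psi\rangle$ has zero variance, the $\xi_{rl}$ force $\psi$ to vanish outside $B_0$, and then the $W_l$ force $\psi=0$.

For finite $k$, the sum $Y_1+Y_2+Y_3=3js_k$ reveals the group, so $\Delta=\infty$. In $M_\infty$ we have $s_\infty=0$ and $\sigma_\infty=1$. There $P_0$ and $P_1$ are equivalent and $\Delta=|y|$.

*The mechanism.* The domains are $o_0=B_0$ and $o_r=\mathcal I\setminus\bar B_r$ for $r=1,2,3$. Let $v_r\in H$ have $r$th coordinate $-2$ and other coordinates $1$. Let $f_{jrl}$ be the density of $N\{-j2^{-l}v_r,(1-2^{-l})I\}$ with respect to the standard normal law on $H$. Maximizing the exponent gives

$$f_{jrl}\le c_l=(1-2^{-l})^{-1}\exp(3\cdot2^{-l}),\qquad\prod_lc_l<100.$$

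In model $M_k$ and group $j$, put

$$\Pr(O=o_r\mid X)=\frac1{300}\prod_{l\le k}f_{jrl}(U_l)\qquad(r=1,2,3),$$

and give the remaining, positive, probability to $o_0$. The infinite product exists everywhere because the partial products of $f_{jrl}/c_l$ decrease.

These probabilities are defined for every curve and depend only on its restriction to $B_0$, which is always observed. So (M1) holds. Each of $o_1,o_2,o_3$ has probability $1/300$, and any two quarters lie in one of them. So Assumption 1(b) holds as well.

*Comparison of consecutive models.* Write $Y_{-r}$ for $Y$ without its $r$th coordinate. A fragment on $o_r$, $r\ge1$, is generated from $(r,W,Y_{-r})$ by a randomization that is the same in every model. A fragment on $o_0$ is a function of $W$. We may therefore treat these variables as the training data, and $(W,Y)$ as the new observation.

Given $O=o_r$ with $r\ge1$, in $M_{k+1}$ the vector $U_{k+1}$ has the shifted normal law that defines $f_{j,r,k+1}$. The vectors $v_r$ and $\mathbf 1$ agree outside coordinate $r$, and

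$$s_{k+1}-4^{-k-1}=s_k,\qquad\sigma_{k+1}^2+4^{-k-1}(1-2^{-k-1})=\sigma_k^2.$$

It follows that, after $U_{k+1}$ is deleted, a training observation has the same law in $M_{k+1}$ as in $M_k$. This also holds on $O=o_0$, because each $f_{j,r,k+1}$ integrates to one. In $M_k$, the vector $U_{k+1}$ is standard normal and independent of the rest of the observation.

Fix $n$ and $i_1,\ldots,i_k$. Let $\Lambda_i$ be the likelihood ratio of the training sample in $M_{k+1}$, with $i_{k+1}=i$, relative to $M_k$. It exists because, given $W$, all four domains have positive probability and $Y_{-r}$ has a positive density on $\mathbb R^2$. Its law under $M_k$ does not depend on $i$, so the $\Lambda_i$ are uniformly integrable.

If a bounded statistic $T$ involves only finitely many coordinates of each $W$, then $\mathsf E_{M_k}(T\Lambda_i)=\mathsf E_{M_k}T$ for large $i$. By martingale approximation and uniform integrability,

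$$\mathsf E_{M_{k+1}}T\to\mathsf E_{M_k}T\qquad(i_{k+1}\to\infty)\tag{12}$$

for every bounded measurable function $T$ of the training sample.

For a new observation from group 0, the laws of $(W,Y)$ in $M_k$ and $M_{k'}$, $k<k'\le\infty$, are within $C2^{-k}$ in total variation. Indeed, given $W$, both laws of $Y$ are spherical normal on $H$ with variance at least one. Their variances differ by at most $4^{-k}$, and the expected distance between their means is at most $C2^{-k}$. The constant does not depend on the indices.

*Choice of the indices.* Let $e_k(n)$ be the probability in $M_k$ that the classifier with sample size $n$ assigns a new curve from group 0 to group 1. By hypothesis, $e_k(n)\to0$ as $n\to\infty$ for each finite $k$.

Given $i_1,\ldots,i_k$, choose $N_k$ larger than its predecessors with $e_k(N_k)\le2^{-k}$. By (12) and the total variation bound, we can then choose $i_{k+1}$ so large that

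$$|e_{k+1}(N_l)-e_k(N_l)|\le(C+1)2^{-k}\qquad(l\le k).$$

For the resulting sequence of indices, the conditional densities of a training observation given $W$ converge almost surely to those in $M_\infty$. By Scheffé's lemma and the total variation bound, $e_k(n)\to e_\infty(n)$ for each fixed $n$. Summing the increments gives $e_\infty(N_k)\le(2C+3)2^{-k}\to0$.

In $M_\infty$, $P_1$ is absolutely continuous with respect to $P_0$, and the new curve is independent of the training data. So the probability of assigning a curve from group 1 to group 1 also tends to zero along $N_k$. The expected misclassification probability therefore tends to $1/2$ along $N_k$. ∎

### A.7 Proof of Theorem 4

For (a), let $c>0$ be a lower bound for $\Pr(O=\mathcal I)$ in both groups. Let $b$ and $\mathscr S$ be the difference of the means and the average of the covariance operators of the two laws conditional on $O=\mathcal I$. By the strong law, the inputs of Algorithm 1 converge almost surely to $b$ and $\mathscr S$.

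Since $\Delta=\infty$, there are functions $\varphi_l$ with $\langle\mu,\varphi_l\rangle=1$ and $\|\varphi_l\|_{\mathscr R}\to0$. In group $j$,

$$\mathsf E(\langle X-\mu_j,\varphi_l\rangle^2\mid O=\mathcal I)\le\|\varphi_l\|_{\mathscr R}^2/c.$$

Hence $\langle b,\varphi_l\rangle\to1$ and $\langle\varphi_l,\mathscr S\varphi_l\rangle\to0$. Thus $b\ne0$, and the infimum in Proposition 1(b) is zero.

Choose $s$ with $C_0s^{1/2}=c/2$. By (F1), every non-zero affine function $q$ of the cell averages satisfies

$$\Pr(O=\mathcal I,\ |q|>s\|q\|_2)\ge c/2,$$

with the norm taken under $P_j$. By (F2) and (F3), almost surely for large $n$ all these events have relative frequency at least $c/4$. So the average of $q^2$ over the complete curves of group $j$ is at least $cs^2\|q\|_2^2/4$, simultaneously for all $q$. In particular, the sample covariance operators are positive definite on the step functions.

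Let $\chi$ be the output of Algorithm 1, let $\tilde\mu_j$ be the sample means, and put $q_j=\langle X-\tilde\mu_j,\chi\rangle$. By Proposition 1(b), the average of $q_j^2$ over the complete curves of group $j$ tends to zero. Therefore $\|q_j\|_2\to0$ under $P_j$. The classification statistic equals $q_j+j-\frac12$, so Chebyshev's inequality proves (a).

For (b), the measures $P_0$ and $P_1$ are equivalent. Observe a curve from $P_j$ completely with probability $\min\{1,(dP_{1-j}/dP_j)(X)\}$, and otherwise not at all. The observed data then have the same law in both groups, and complete curves have positive probability. Interchanging $P_0$ and $P_1$ leaves the law of the training sample unchanged and turns an expected misclassification probability $e$ into $1-e$. ∎
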